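# The Gap Between Minimum Latency and the k-TSP Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $d_k$ be the length of a shortest closed tour that starts at a given root and visits $k$ of $n$ given points. The minimum total latency OPT of the points is at least $\mathrm{LB}=\frac12\sum_k d_k$. Goemans and Kleinberg proved that it is at most $\gamma\,\mathrm{LB}$, where $\gamma=3.5911\ldots$, and that their shortest-path estimate yields no better constant. We ask how large OPT/LB can actually be.

Let $D$ be the sum of the distances from the root. For metrics of graphs excluding a fixed minor, and for metrics of bounded doubling dimension, we show that $\mathrm{OPT}\le(\kappa+\varepsilon)\mathrm{LB}+O_\varepsilon(D)$, where $\kappa=\min_{c>1}2(c-1)/\ln^2c=3.0882\ldots$. The constant $\kappa$ is best possible both on weighted trees and in the Euclidean plane. The inequality fails in general metric spaces, by a construction based on expanders. Without the additive term, we show that $\mathrm{OPT}\le(\gamma-10^{-4})\mathrm{LB}$ on every weighted tree.

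## 1 Introduction

An instance of the *minimum latency problem* (MLP) consists of $n$ points in a metric space, one of which, $v_1$, is the root. A tour leaves the root and charges each point the time at which it is first reached. We write OPT for the least possible total charge. If $d_k$ is the length of a shortest closed tour through the root that visits $k$ points (the $k$-TSP), then the $k$th point of any tour waits at least $d_k/2$. Hence
$$\mathrm{OPT}\ \ge\ \mathrm{LB}:=\tfrac12\sum_k d_k .$$

Following Blum et al. [4], Goemans and Kleinberg [8] concatenated $k$-TSP tours of geometrically increasing lengths. Their argument gives $\mathrm{OPT}\le\gamma\,\mathrm{LB}$ in every metric space, where $\gamma\ln\gamma=\gamma+1$. They also found sequences $(d_k)$ on which their estimate for the best concatenation approaches $\gamma\,\mathrm{LB}$. This is a statement about sequences of numbers. It does not say whether any metric space forces such a latency, and that is the question we study.

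Later work strengthened the lower bound or bypassed it. Chaudhuri et al. [5] obtained a $\gamma$-approximation in general metrics by comparing with paths rather than closed tours, and Post and Swamy [13] extended the method to several vehicles. Archer and Blasiak [2] obtained the ratio 3.03 on trees, again using paths. Sitters [15] gave approximation schemes for trees, planar graphs and the Euclidean plane. The constant $\gamma$ also reappears in recent work on discounted search [9]. To our knowledge, no upper bound below $\gamma$ was known for OPT/LB, even on trees.

Our main result determines the answer in several standard classes of metrics, up to a multiple of the other classical lower bound, $D=\sum_v\operatorname{dist}(v_1,v)$. This term is at most LB, and is often much smaller: for $n$ random points in a square, $D$ grows like $n$ and LB like $n^{3/2}$. Put
$$\kappa=\min_{c>1}\frac{2(c-1)}{\ln^2c}=3.0882\ldots,$$
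and let $c=4.9215\ldots$ be the unique minimizer. For graphs excluding a fixed minor, and for bounded doubling dimension, we prove
$$\mathrm{OPT}\le(\kappa+\varepsilon)\,\mathrm{LB}+C\,D,$$
where $C$ depends only on $\varepsilon$ and the class. No constant smaller than $\kappa$ works on trees or in the plane. Closing up prefixes of an optimal tour gives $\mathrm{OPT}\ge2\,\mathrm{LB}-D$. So in these classes, when $D$ is negligible, the $k$-TSP lengths determine OPT within a factor of $\kappa/2<1.545$.

We prove two complementary results. On every weighted tree, $\mathrm{OPT}\le(\gamma-10^{-4})\mathrm{LB}$ with no additive term. In general metrics, $\kappa$ is too small even with the additive term. The margins in these two results are tiny, and we do not determine the best constants. None of our results is a new approximation ratio for the MLP.

The constant $\kappa$ is known from on-line search. The optimal randomized ratio for searching $m$ rays is $(\kappa+o(1))m$; see Kao, Reif and Tate [11] and Kao, Ma, Sipser and Yin [10], and Gal [7] for the line. Our lower bound for trees is essentially theirs, and we include a short proof because the plane and the expander example build on it.

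### 1.1 Overview.

**Definition 1** *The* asymptotic gap *of a class of instances is the infimum of all $\rho$ for which there is a constant $C$ such that $\mathrm{OPT}\le\rho\,\mathrm{LB}+C\,D$ throughout the class.*

Concatenation serves the whole instance at one scale before moving to the next. In Section 2 we cut the instance into districts and give each district its own phase in the geometric sequence, as the cyclic strategy of [11] does for rays. The random starting point is taken from [8]. The districts must suit many different $k$-TSP tours at once, and this is where we use the structure of the metric. The matching example in the plane lies on a nearly flat Koch curve.

Moving between districts costs a multiple of $D$. In Section 3 we avoid this cost on trees by staggering only the two sides of a single path. In Section 4 we add shortcuts along the edges of an expander. The $k$-TSP tours all benefit from them, while a staggered tour misses most of them.

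Let $a(L)$ be the least number of points missed by a closed tour of length at most $L$ through the root. Then $a(L)=|\{k:d_k>L\}|$, so
$$\int_0^\infty a(L)\,dL=2\,\mathrm{LB}.$$
Our examples use weighted points. After rational approximation and scaling, a weight can be replaced by a tiny cluster of unweighted points, with arbitrarily small effect on the ratios between OPT, LB and $D$.

## 2 Minor-Free and Doubling Metrics

Tours in this section are closed and pass through the root. We first isolate the property that staggering needs.

**Definition 2** *A class is* separable *if for every $\varepsilon>0$ there is a $C$ with the following property. Let $T_1,\dots,T_K$ be tours of total length at most $W$, whose points lie within distance $R$ of the root. Then the points can be partitioned into districts, with numbers $0\le\ell_{j,h}\le\varepsilon W$ for each tour $j$ and district $h$, such that $\sum_h\ell_{j,h}\le|T_j|$ and, for every set $A$ of districts, the points of $T_j$ in these districts lie on a tour of length at most*
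$$\sum_{h\in A}\ell_{j,h}+\varepsilon W+CR .$$

Fix integers $K\ge M\ge1$ and reals $\varepsilon,\delta>0$. The *staggered tour* is constructed as follows.

(i) Choose $U$ uniformly in $[0,1)$ and put $L_j=c^{(j+U)/M}$ for $j\in\mathbb Z$. Take a tour of length at most $L_j$ missing $a(L_j)$ points. Obtain $T_j$ from it by shortcutting past all points farther than $\delta L_j$ from the root.

(ii) Divide $\mathbb Z$ into *epochs* of $K$ consecutive integers, with a uniformly random offset.

(iii) In each epoch, color the points with residues modulo $M$ so that, for every $j$ in the epoch, the points of $T_j$ of any one color lie on a tour of length at most $(1+2\varepsilon)L_j/M$. Then add one uniformly random residue to all the colors.

(iv) For $j$ in increasing order, tour the points of $T_j$ whose color is $j\bmod M$. Call this step $j$.

Steps with very negative $j$ have length zero, and we stop once every point has been visited.

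**Theorem 1** *Every separable class has asymptotic gap at most $\kappa$.*

*Proof.* We first show that (iii) is possible when $\delta$ is small in terms of $K,M,\varepsilon$ and the class. Let $L$ be the largest $L_j$ in an epoch, and put $K'=Kc^{K/M}$. Apply Definition 2 with a parameter $\varepsilon'$, with $W=KL$ and with $R=\delta L$. For every $j$ in the epoch, $W\le K'L_j$ and $R\le\delta K'L_j$.

Color the districts independently and uniformly. For a given $j$ and color, the sum of the corresponding $\ell_{j,h}$ has mean at most $L_j/M$ and variance at most $\varepsilon'K'L_j^2$. By Chebyshev's inequality, it exceeds $(1+\varepsilon)L_j/M$ with probability at most $\varepsilon'K'M^2/\varepsilon^2$. For small $\varepsilon'$, some coloring avoids all $KM$ of these events. Taking $\varepsilon'$ and then $\delta$ small also makes $\varepsilon'W+CR\le\varepsilon L_j/M$. This proves that (iii) is possible.

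The tour $T_j$ misses at most $\bar a(L_j)$ points, where
$$\bar a(L)=a(L)+|\{v:\operatorname{dist}(v_1,v)>\delta L\}| .$$
This function is non-increasing, and its integral is $2\,\mathrm{LB}+D/\delta$.

Suppose that the $M$ steps before step $j$ lie in one epoch. Each point has the color of exactly one of them, and that step is uniformly distributed. The expected number of points still unvisited is therefore at most $\frac1M\sum_{i=1}^M\bar a(L_{j-i})$. The supposition fails with probability at most $M/K$. In that case we apply the same argument to the last $M$ steps of the epoch containing $j-M$, and obtain the bound $\bar a(L_{j-2M})$.

Each step delays each unvisited point by at most its length. Shifting indices, the expected total latency is at most
$$\frac{1+2\varepsilon}{M}\left(\frac1M\sum_{i=1}^Mc^{i/M}+\frac MKc^2\right)\mathbb E\sum_jL_j\,\bar a(L_j).$$
The last expectation equals $\frac{M}{\ln c}(2\,\mathrm{LB}+D/\delta)$. As $M$ and $K/M$ grow, the expression in parentheses tends to $(c-1)/\ln c$. The coefficient of LB can thus be made arbitrarily close to $\kappa$. ∎

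For graphs we use the contraction decomposition of Demaine, Hajiaghayi and Kawarabayashi [6]. It states that for each graph $H$ there is a constant $c_H$ such that, for every $k\ge1$, the edges of an $H$-minor-free graph can be partitioned into $k+1$ sets, the contraction of any one of which leaves treewidth at most $c_Hk$. For doubling metrics we use nets as portals, in the manner of Arora [3] and Talwar [16].

**Lemma 2** *For fixed $H$, the shortest-path metrics of weighted $H$-minor-free graphs form a separable class. So do the metrics of doubling dimension at most a fixed $\Delta$.*

*Proof.* Let $G$ be the multigraph formed by the tours. It suffices to find a connected graph $Z$ in the underlying space, containing the root and of length $O(\varepsilon)W+O_\varepsilon(R)$, such that each component of $G-V(Z)$ is incident with edges of total length at most $\varepsilon W$.

Indeed, take these components as districts, assigning all other points arbitrarily. Let $\ell_{j,h}$ be the length of the edges of $T_j$ incident with component $h$. The edges selected by a set of districts form walks with both ends in $Z$. Adding $Z$, and doubling some edges of $Z$ to correct parities, gives a connected Eulerian graph. Rescaling $\varepsilon$ then gives Definition 2.

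*Minor-free graphs.* Expand the tours into shortest paths, so that $G$ is $H$-minor-free and lies within distance $2R$ of the root. Apply the contraction decomposition with $k=\lceil1/\varepsilon\rceil$. One of the sets, $E_0$, has length at most $\varepsilon W$.

Give each vertex of $G/E_0$ a weight equal to the length of the edges incident with its preimage. The total weight is at most $2W$. In a rooted tree decomposition, repeatedly select a lowest bag such that the vertices in or below it have remaining weight more than $\varepsilon W$, and discard those vertices. At most $2/\varepsilon$ bags are selected. Their union $Q$ has $O(\varepsilon^{-2})$ vertices, and every component of $G/E_0-Q$ has weight at most $\varepsilon W$. Let $Z$ consist of the root and the $E_0$-components represented in $Q$, each joined to the root by a shortest path.

*Doubling metrics.* Here implicit constants depend on $\Delta$. Put $r_i=2^{-i}R$, and let $Y_i$ be an $r_i$-net of the vertices of $G$, with $Y_0=\{v_1\}$. Stop at a level at which the net contains every vertex.

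Call $x\in Y_i$ *heavy* if the edges with an end in the ball $B(x,2r_i)$ have total length more than $\varepsilon W$. Call it *active* if $i=0$ or if it is within $3r_i$ of a heavy point of $Y_{i-1}$. Every heavy point is active, since its ball is contained in the ball of a nearest point of $Y_{i-1}$. By packing, each level has $O(1/\varepsilon)$ heavy points, and hence $O(1/\varepsilon)$ active points.

For each active $x\in Y_i$, averaging gives a radius in $[r_i,2r_i]$ for which at most $W/r_i$ edges leave the ball of that radius about $x$. Call the inner ends of these edges *gates*. Put $\eta_i=\varepsilon^2/(i+1)^2$, and add to $Z$:

- an edge from $x$ to a heavy point of $Y_{i-1}$ within distance $3r_i$, if $i>0$;
- an edge from $x$ to each point of an $\eta_ir_i$-net of the ball;
- an edge from each gate to a nearest point of that net.

The graph $Z$ is connected, and its length is
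$$O(1/\varepsilon)\sum_i\big(r_i\eta_i^{-\Delta}+\eta_iW\big)=O_\varepsilon(R)+O(\varepsilon)W .$$

Let $v\notin V(Z)$, and let $x_i$ be a nearest point of $Y_i$ to $v$. At the last level $x_i=v$, which is not heavy. Take the first $i$ for which $x_i$ is not heavy. This $x_i$ is active, and its chosen ball contains $v$. The component of $v$ contains no gate, so it stays inside that ball and is incident with length at most $\varepsilon W$. ∎

We turn to lower bounds. Fix $1<q\le2$ and a large integer $J$, and put $x_j=q^j$ and $X=x_J$. A *layered instance* has a probability space of *legs* $\theta$. Each leg has locations $p_1(\theta),\dots,p_J(\theta)$, with finitely many locations in all. On each leg, level $j<J$ carries weight $(1/x_{j-1}-1/x_j)\,d\theta$, and level $J$ carries weight $d\theta/x_{J-1}$. The total weight is 1, and the weight above level $j<J$ is $1/x_j$.

The arithmetic-geometric mean inequality and the definition of $\kappa$ give, for $x\ge y>0$ and $\sigma>0$,
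$$\Big(\frac1y-\frac1x\Big)\sigma+\frac{2\kappa x}{\sigma}\ \ge\ 2\sqrt{2\kappa\Big(\frac xy-1\Big)}\ \ge\ 2\kappa\ln\frac xy .\tag{1}$$

**Lemma 3** *Fix $q$, $J$ and $\beta\le2$. Consider a sequence of layered instances whose diameters tend to 0, in which the levels up to $j$ lie on a tour of length at most $2\beta x_j+o(1)$, for each $j$.*

*(a) We have $D\to0$ and $\mathrm{LB}\le\beta(1+J(q-1))+o(1)$. Eventually, some tour has length $O(X\ln X)$ and latency $\mathrm{OPT}+O(1)$.*

*(b) Suppose also that, for every set $A$ of legs and every choice of levels $j(\theta)$, a path through the locations $p_{j(\theta)}(\theta)$, $\theta\in A$, has length at least $2\int_Ax_{j(\theta)}\,d\theta-o(1)$, uniformly. Then eventually $\mathrm{OPT}\ge\kappa\ln X-O(\ln\ln X)$.*

*The implicit constants are absolute.*

*Proof.* The bound on LB follows by integrating $a(L)$. In particular, $\mathrm{OPT}\le\gamma\,\mathrm{LB}=O(\ln X)$. Follow an optimal tour until time $X\ln X$, and then switch to a tour of all the levels. This multiplies latencies by at most $1+O(1/\ln X)$, and proves (a).

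For (b), take this modified tour. Let $h_k(\theta)$ be the largest $x_j$ such that $p_j(\theta)$ is visited before time $k$, with $h_k(\theta)=1$ if there is none. The levels above $h_{k-1}(\theta)$ wait at least $k-1$. Therefore
$$\mathrm{OPT}+O(1)\ \ge\ \int\sum_kk\Big(\frac1{h_{k-1}(\theta)}-\frac1{h_k(\theta)}\Big)d\theta .$$
Applying the hypothesis to the time interval $[k-1,k)$ gives
$$1+o(1)\ \ge\ 2\int_{h_k>h_{k-1}}h_k(\theta)\,d\theta .$$
Multiply this by $\kappa/k$, sum over the $O(X\ln X)$ values of $k$, and add the previous inequality. By (1) with $\sigma=k$, the sum along each leg is at least $2\kappa\ln X$. Thus $\mathrm{OPT}+\kappa\ln X+O(\ln\ln X)\ge2\kappa\ln X$. ∎

**Theorem 4** *The asymptotic gap is at least $\kappa$ for weighted trees, and at least $\kappa$ for the Euclidean plane.*

*Proof.* Since $J(q-1)=\frac{q-1}{\ln q}\ln X$, a family satisfying all the hypotheses of Lemma 3 for every $J$ has asymptotic gap at least $\kappa\ln q/(\beta(q-1))$.

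For trees, take $N$ paths meeting at the root as equally likely legs, and put level $j$ at depth $x_j/N$. As $N\to\infty$, the hypotheses hold with $\beta=1$. Now let $q\to1$.

For the plane, first consider $[0,1]$, rooted at 0, with the metric
$$2s^{-1}q^{-m}|x-y|^s,\qquad\text{where }\tfrac12<s<1\text{ and }q=4^{1-s}.$$
The legs are the numbers $\theta\in[0,1)$, and $p_j(\theta)$ is $\theta$ rounded down to a multiple of $4^{-m-j}$. Let $m\to\infty$. Visiting the grid in order shows that we may take $\beta=1/s$.

A path through a finite set $S$ is no shorter than a minimum spanning tree of $S$, and such a tree joins consecutive points. Let $\theta^-$ be the last point of $S$ not exceeding $\theta$. A gap of size $g$ satisfies $g^s=s\int_0^gt^{s-1}dt$, so the path has length at least
$$2q^{-m}\int_{\min S}^1(\theta-\theta^-)^{s-1}\,d\theta-o(1).$$
If $p_j(\theta)\in S$, then $\theta-\theta^-<4^{-m-j}$, and the integrand is at least $q^{m+j}$. This is the hypothesis of Lemma 3(b). The resulting bound tends to $\kappa$ as $s\to1$.

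It remains to recall why $|x-y|^s$ embeds in the plane with distortion tending to 1 as $s\to1$. Form a Koch curve $f$ by repeatedly replacing each segment with four equal segments, at angles $0,\alpha,-\alpha,0$ to it, each taking a quarter of the parameter interval. The scaling ratio is $r=1/(2+2\cos\alpha)$. Define $s$ by $r=4^{-s}$, so that $s\to1$ as $\alpha\to0$.

The $i$th polygon has speed $(4r)^i$, turns by at most $2\alpha$ at each vertex, and is uniformly within $O(\alpha r^i)$ of $f$. If $4^{-i-1}<|x-y|\le4^{-i}$, then $x$ and $y$ lie on the same or adjacent segments of this polygon. Hence
$$|f(x)-f(y)|=(1+O(\alpha))(4r)^i|x-y|=(1+O(\alpha))|x-y|^s .$$
Passing to a scaled copy of this curve changes OPT, LB and $D$ by factors of $1+O(\alpha)$. ∎

**Corollary 5** *The asymptotic gap is exactly $\kappa$ for weighted trees, for weighted planar graphs, for every proper minor-closed class containing all trees, and for Euclidean space of each fixed dimension at least 2.*

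## 3 The Absolute Gap on Trees

We now allow no additive term. The idea is to let a depth-first traversal reach slightly farther on its way back along a central path than on its way out. We have not optimized the constants.

**Theorem 6** *On every weighted tree, $\mathrm{OPT}\le(\gamma-10^{-4})\,\mathrm{LB}$.*

We first describe the tour. Each non-root vertex $v$ carries $m_v\ge0$ points and has a parent edge of length $\ell_v>0$. We may assume that every leaf carries a point. For each subtree containing the root, plot the number of points it misses against its length. Let $u$ be the lower convex envelope of this plot, extended by zero, and let $\rho=-u'$. Since $a(L)\ge u(L/2)$,
$$\int_0^\infty\rho(t)\,t\,dt=\int_0^\infty u(t)\,dt\le\mathrm{LB}.\tag{2}$$

The breakpoints of $u$ are attained by nested subtrees; this is Sidney's decomposition [14]. Call their successive differences *blocks*. Each block corresponds to an interval of the $t$-axis, whose length is that of the block and on which $\rho$ integrates to its number of points. As a last block, with $\rho=0$, attach to the root an empty edge three times as long as the tree.

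Independently for each block, choose $t$ uniformly in its interval, and give all its vertices the label $\tau=\ln t$. Labels do not decrease along paths from the root.

Take a uniformly random translate of $2\mathbb Z$. For each $z$ in it, call $[z-0.1,z+1.9)$ a *window*, $[z,z+0.4]$ its *early* part and $[z+0.5,z+1.2]$ its *late* part. Put
$$\nu_z(w)=\ell_w\Pr[\tau(w)\text{ is in the late part}].$$
Form a path $\pi_z$ from the root by descending into a child's subtree as long as one has more than half of the total $\nu_z$-weight. The components of the tree minus $\pi_z$ are its *branches*. Each has at most half of the weight, and the path does not depend on the labels.

Let $b=\ln\gamma=1.2784\ldots$ and $\eta=0.007$. Put $y_j=U+jb$, with $U$ uniform in $[0,2b)$. Round $j$ is a depth-first traversal of a subtree. For even $j$, this subtree is $\{\tau\le y_j\}$. For odd $j$, call $\{y_j-\eta<\tau\le y_j+\eta\}$ a *band*, and proceed as follows with the path $\pi=\pi_z$ of the window containing $y_j$.

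(i) The band vertices on $\pi$, together with all branches attached to them, form the *special group*. Every other branch is an *ordinary group*.

(ii) Declare each group *advanced* or *deferred* by an independent fair coin. Round $j$ covers $\{\tau\le y_j-\eta\}$ and the band vertices of advanced groups. This set is closed under taking ancestors.

(iii) Put advanced ordinary groups on the right and deferred ones on the left. Call the band *active* if $y_j\le z+0.5$. The special group obeys the same rule with probability $3/4$ if the band is active and $1/2$ otherwise. If it does not obey the rule, it takes the opposite side.

(iv) Visit left branches on the way down $\pi$ and right branches on the way up. Branches at the same vertex and on the same side are ordered randomly. Each branch is traversed in a fixed depth-first order or its reverse, with equal probability. Use the resulting order in both rounds $j$ and $j+1$.

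Let $N(v,w)$ count traversals of the parent edge of $w$ before $v$ is first reached. The total latency is $\sum_{v,w}m_v\ell_wN(v,w)$. If $r_v$ is the first round containing $v$, then
$$N(v,w)=\begin{cases}2(r_v-r_w)+x&\text{if }r_w\le r_v,\\0&\text{otherwise.}\end{cases}$$
Here $x\in\{0,1,2\}$ is the corresponding count in one traversal of the whole tree, in the order used in round $r_v$. The values of $x$ for an order and its reverse sum to at most 2. Our distribution is invariant under reversing the order while exchanging advanced and deferred, so $\mathbb Ex\le1$.

We compare $N$ with a *reference count*. In it, one fair coin advances or defers each entire band, and $x$ is replaced by 1.

**Claim 1** *Fix the labels and the windows. For every $v,w$, the expectation of $N(v,w)$ is at most that of the reference count. It is smaller by at least $\eta/(4b)$ if $\tau(v)$ is early and $\tau(w)$ is late in the same window, and $v,w$ do not lie in a common branch of that window's path.*

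*Proof.* Fix $U$ for the moment. Suppose first that $v,w$ are in the same band. If $v$ is deferred and $w$ is advanced, then $x=0$. Indeed, either both groups are ordinary, or one is special and the other is attached above it; in each case (iii) and (iv) put $v$ first. Reversal symmetry now gives
$$\mathbb EN\le\Pr[\text{same status}]+2\Pr[v\text{ deferred},\ w\text{ advanced}]=1,$$
which is the reference count.

Otherwise, if $\tau(w)\le\tau(v)$, then $r_w\le r_v$ always. The comparison follows from linearity and $\mathbb Ex\le1$, since the two possible rounds for a band vertex use the same order. If $\tau(v)<\tau(w)$, then $N=x\cdot\mathbf 1[r_v=r_w]$. The event $r_v=r_w$ is determined by $U$ except in two situations, in each of which the reference count has expectation $1/2$:

(A) $v$ is in a band with center $y$, and $y+\eta<\tau(w)\le y+b$. Then $\mathbb EN=\frac12\mathbb E[x\mid v\text{ deferred}]$.

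(B) $w$ is in a band with center $y'$, and $y'-b<\tau(v)\le y'-\eta$. Then $\mathbb EN=\frac12\mathbb E[x\mid w\text{ advanced}]$.

Write $\bar v$ for the last vertex of $\pi$ on the path from the root to $v$. The following table gives upper bounds on $\mathbb EN-\frac12$.

| Position | (A), inactive | (A), active | (B) |
|---|---|---|---|
| common branch | $0$ | $0$ | $0$ |
| $\bar v$ strictly above $\bar w$ | $0$ | $-1/4$ | $0$ |
| $\bar w$ strictly above $\bar v$ | $0$ | $+1/4$ | $-1/2$ |
| $\bar v=\bar w$, no common branch | $0$ | $0$ | $-1/4$ |

The first row follows from the independent reversal of the common branch.

In the second row, $x=0$ unless $v$ is in a right branch. In (A), this has conditional probability at most $1/4$ for an active band and at most $1/2$ otherwise. In (B), the vertex $v$ lies on $\pi$ or in an ordinary group not containing $w$, so the probability is at most $1/2$.

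In the last two rows, $w$ is off $\pi$, since it cannot be an ancestor of $v$. In (B), the label of $\bar w$ is at most $\tau(v)$, so the branch of $w$ is ordinary, and it is on the right when advanced.

In the third row, $x$ is 2 if $w$ is on the left and 0 otherwise. In (A), the conditional probability of the left side is $1/2$, unless the band is active and both vertices are in the special group, when it is $3/4$. In (B) it is 0.

In the fourth row, $x=0$ if $v$ is on $\pi$. Otherwise $w$ precedes $v$ with conditional probability $1/4$ when their branches are ordinary, and $1/2$ when they are special. This completes the table.

Now average over $U$. Band centers have density $1/(2b)$. Up to endpoints, the reflection $y'=\tau(v)+\tau(w)-y$ maps the centers in (A) onto those in (B), and $y<y'\le y+b+\eta$. If the band at $y$ is inactive, both entries are non-positive, whichever paths are used. If it is active, then $y'$ lies in the same window, so both bands use the same path. The two entries then sum to at most 0 in the first row, and to at most $-1/4$ in the others.

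When $\tau(v)$ is early and $\tau(w)$ is late, the centers in (A) fill an interval of length $2\eta$ and are all active. The saving is at least $\frac{2\eta}{2b}\cdot\frac14$. ∎

*Proof of Theorem 6.* In the reference count, the thresholds between rounds form a stationary sequence whose gaps are $b-\eta$ and $b+\eta$ with equal probability. If $\tau(v)-\tau(w)=t$, the expected count is $k(t)$, where for $t\ge0$
$$k(t)=1+\frac{2t}b,\qquad k(-t)=\Big(1-\frac tb\Big)_++\frac{(\eta-|t-b|)_+}{2b}.$$
Direct integration gives
$$\int_{-\infty}^\infty e^{-t}k(t)\,dt=\gamma+\frac\gamma b(\cosh\eta-1)<\gamma+7\cdot10^{-5}.$$
If the two labels in every pair were sampled independently, the expected reference cost would be at most
$$\iint\rho(t)\,k\big(\ln(t/t')\big)\,dt'\,dt\ \le\ (\gamma+7\cdot10^{-5})\int\rho(t)\,t\,dt.\tag{3}$$

For a pair within one block, the labels are in fact equal, and the count is $k(0)$. We have $k(t)+k(-t)\ge2k(0)+|t|/b$. By symmetry within the block, such a pair therefore saves at least $|t|/(2b)$ against (3), where $t$ is the difference of the independently sampled labels. When one label is early and the other late, this is at least $0.1/(2b)>\eta/(4b)$. For pairs in different blocks, the labels are independent and Claim 1 applies.

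For each $v$, at least half of the $\nu_z$-weight is on vertices that do not share a branch with $v$. If the early part of window $z$ carries any weight, then the extra edge ensures that the total $\nu_z$-weight is $e^z(e^{1.2}-e^{0.5})$. This window therefore saves at least
$$\frac{\eta}{8b}\,e^z(e^{1.2}-e^{0.5})\int_{e^z}^{e^{z+0.4}}\rho(t)\,dt .$$
Summing over the windows and averaging over their translate, the saving is at least
$$\frac{\eta}{16b}(e^{1.2}-e^{0.5})(1-e^{-0.4})\int\rho(t)\,t\,dt\ \ge\ 1.8\cdot10^{-4}\int\rho(t)\,t\,dt .$$
Subtracting this from (3) and using (2) proves the theorem. ∎

In *expanding search* [1], the searcher grows a tree from the root and pays nothing to retraverse an edge. The $k$th point is reached no earlier than half the $k$-TSP length in that tree. Applying Theorem 6 to the tree gives the following.

**Corollary 7** *In every weighted graph, the minimum latency is at most $\gamma-10^{-4}$ times the minimum total discovery time of an expanding search.*

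## 4 General Metric Spaces

A tour that nearly attains equality in Lemma 3 must spread the phases of its legs evenly. We exploit this by offering a discount whenever two prescribed legs are served together.

**Theorem 8** *The asymptotic gap of the class of all finite metrics is strictly greater than $\kappa$.*

*Proof.* We will choose a small constant $\varepsilon>0$, then $K\ge\varepsilon^{-2}$, and then a small $\eta\le1/4$. Lubotzky, Phillips and Sarnak [12] give, for infinitely many $K$, arbitrarily large $K$-regular bipartite graphs whose second largest eigenvalue is at most $2\sqrt K$. Let $G$ be such a graph on $N$ vertices. By the usual spectral estimate, every vertex set $S$ spans at most
$$K|S|^2/(2N)+\sqrt K\,|S|\tag{4}$$
edges. Partition $G$ into perfect matchings $M_0,\dots,M_{K-1}$.

Start from the tree in Theorem 4, with one leg for each vertex of $G$. We measure depth in units of $1/N$. Whenever $c^t\le x_j<c^{t+1}$ and $ii'\in M_{t\bmod K}$, join level $j$ of leg $i$ to level $j$ of leg $i'$ by a *shortcut* of length $2(1-\eta)x_j/N$. Touring the legs in matched pairs shows that Lemma 3(a) applies with $\beta=1-\eta/2$. Throughout, $X$ is large in terms of $K$, and $N$ is large in terms of $X$.

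Let $g_{ii'}(x)$ be the greatest depth at most $2x$ at which legs $i,i'$ have a shortcut, or 0 if there is none. Points at depths $x\le x'$ on these two legs are at distance at least
$$\big(x+x'-2\eta\,g_{ii'}(x)\big)/N .$$
Indeed, a single shortcut at depth $y$ saves at most $2\eta y/N$, and saves nothing if $y>2x$. A path through the root saves nothing. A path with two or more shortcuts and least depth $y$ has length at least $(x+x'-2y+4(1-\eta)y)/N$, so it also saves nothing.

Take the tour from Lemma 3(a), and split its sequence of points into maximal runs on one leg, called *trips*. Let $h_k$ be the greatest depth in trip $k$. If trips $k$ and $k+1$ use legs $i,i'$, put $g_k=g_{ii'}(\min(h_k,h_{k+1}))$; at the two ends of the tour put $g_k=0$. Define
$$\delta_k=\frac{2h_k-\eta g_{k-1}-\eta g_k}{N}\ \ge\ \frac{h_k}N,\qquad\sigma_k=1+\delta_1+\dots+\delta_k .$$
Points in trip $k$ wait at least $\sigma_k-2$. The sum of the $\delta_k$ is at most the length of the tour, so
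$$\sum_k\delta_k/\sigma_k\le\ln X+O(\ln\ln X).$$

Let $r_k\ge1$ be the factor by which trip $k$ increases the greatest depth reached on its leg, that depth being 1 initially. Put
$$P_k=\frac{(r_k-1)\sigma_k}{h_k}+\frac{2\kappa h_k}{\sigma_k},\qquad Z_k=P_k-2\kappa\ln r_k,\qquad Z=\sum_kZ_k .$$
By (1), $Z_k\ge0$. Also $\sum_k\ln r_k=N\ln X$. Adding $\kappa\sum_k\delta_k/\sigma_k$ to the latency, as in Lemma 3, gives
$$\mathrm{OPT}\ \ge\ \kappa\ln X+\frac1N\Big(Z-2\kappa\eta\sum_k\frac{g_k}{\sigma_k}\Big)-O(\ln\ln X).\tag{5}$$

**Claim 2** *For suitable constants $\varepsilon$, $K$ and $A$, independent of $\eta$ and $q$,*
$$\sum_kg_k/\sigma_k\le\tfrac1{10}N\ln X+AZ .$$

Given the claim, choose $\eta\le1/(2\kappa A)$. Then (5) gives $\mathrm{OPT}\ge\kappa(1-\eta/5)\ln X-O(\ln\ln X)$. Let $N\to\infty$, then $J\to\infty$, and then $q\to1$. By Lemma 3(a), the asymptotic gap is at least $\kappa(1-\eta/5)/(1-\eta/2)>\kappa$.

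*Proof of Claim 2.* Implicit constants in this proof are absolute. The ratio $2\kappa\ln r_k/P_k$ is a continuous function of $r_k$ and $h_k/\sigma_k$. It equals 1 only when these are $c$ and $z_0=\frac12\ln c$ respectively. By (1), it is bounded away from 1 outside any neighborhood of that point. Call trip $k$ *good* if
$$|\ln r_k-\ln c|\le\varepsilon/K\qquad\text{and}\qquad|\ln(h_k/\sigma_k)-\ln z_0|\le\varepsilon .$$
Then there is a constant $\xi=\xi(\varepsilon,K)>0$ such that $P_k\le Z_k/\xi$ for all other trips, which we call *bad*.

The term $g_k/\sigma_k$ belongs to the transition between trips $k$ and $k+1$. Since $\sigma_{k+1}/\sigma_k=1+O(X/N)$, this term is $O(\min(P_k,P_{k+1}))$. Transitions next to bad trips thus contribute $O(Z/\xi)$ in all. Each remaining transition contributes $O(1)$ and satisfies $|\ln h_k-\ln h_{k+1}|\le3\varepsilon$.

Cut the axis of logarithmic depth into *ranges* of length $K\ln c$, and assign each good trip to the range containing $\ln h_k$. A leg has $O(K)$ good trips in each range. On each leg, the intervals $(\ln h_k-\ln r_k,\ \ln h_k]$ partition $(0,\ln X]$. Call a leg *irregular* in a range if the intervals of its bad trips cover more than $\varepsilon$ of length in that range.

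Since $\ln r_k\le P_k$, there are $O(Z/(\xi\varepsilon))$ irregular pairs of a leg and a range. Transitions next to their good trips contribute $O(KZ/(\xi\varepsilon))$. Transitions between good trips in different ranges contribute $O(N)$ per range, since both trips are within $3\varepsilon$ of a boundary.

It remains to consider transitions between good trips on regular legs in one range. On such a leg $i$, let $\varphi_i$ be the value of $\ln h_k$, modulo $\ln c$, for its first good trip in the range. All its good trips in the range have $\ln h_k$ within $3\varepsilon$ of $\varphi_i$ modulo $\ln c$. A transition with $g_k>0$ therefore corresponds to an edge $ii'$ of $G$ whose phases $\varphi_i,\varphi_{i'}$ differ by at most $9\varepsilon$.

An arc of length $20\varepsilon$ contains the phases of only $O(\varepsilon N)$ legs. To see this, note that the first good trip of a regular leg ends within $\ln c+2\varepsilon$ of the start of the range. For the legs in question, these trips therefore have $\ln\sigma_k$ in a union of $O(1)$ intervals of length $O(\varepsilon)$. Each good trip increases $\ln\sigma_k$ by at least $\delta_k/\sigma_k=\Omega(1/N)$, which gives the bound.

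Cover the circle of phases by such arcs, with bounded overlap, so that any two phases within $9\varepsilon$ share an arc. By (4) and $K\ge\varepsilon^{-2}$, only $O(\varepsilon KN)$ edges of $G$ join legs with phases this close.

Each such edge $ii'$ contributes $O(1)$ in the range. Its shortcuts lie in the intervals $[c^t,c^{t+1})$ for one residue of $t$ modulo $K$, and only $O(1)$ of these intervals contain values $g_{ii'}(h_k)$ for the range. The depths $h_k$ of the good trips on leg $i$ increase geometrically. So for each of these intervals, the terms $g_{ii'}(h_k)/h_k\le2$ have a bounded sum.

Apart from multiples of $Z$, each range thus contributes $O(\varepsilon KN+N)=O(\varepsilon KN)$. There are $O(K^{-1}\ln X)$ ranges, for a total of $O(\varepsilon N\ln X)$. Taking $\varepsilon$ small proves the claim, and with it the theorem. ∎

## 5 Conclusion

Up to a multiple of the sum of root distances, the worst ratio between minimum latency and the $k$-TSP bound is exactly $\kappa$ for trees, planar graphs and Euclidean space of fixed dimension at least 2. For general metrics it is larger. Among minor-closed classes containing all trees, the asymptotic gap is therefore $\kappa$ precisely when the class excludes some graph.

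Two constants remain undetermined. On trees, the supremum of OPT/LB lies in $[\kappa,\gamma-10^{-4}]$, and we do not know whether the additive term in the bound with $\kappa$ can be dropped. In general metrics, both this supremum and the asymptotic gap lie in $(\kappa,\gamma]$. It would be particularly interesting to know whether some family of metrics makes plain concatenation asymptotically optimal at the ratio $\gamma$.
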